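# The price of a distribution of influence in three-dimensional consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear consensus dynamics the limit opinion is a convex combination of the initial ones. We ask how many agents must change the way they weigh their neighbours in order to give the coefficients of this combination a prescribed shape across the population.

We answer the question on the three-dimensional torus of side $n$, where initially all coefficients are equal. Agents may reweight their existing links arbitrarily, provided the network stays strongly connected. To make the coefficients of all but $o(n^3)$ agents asymptotically proportional to a smooth positive function $f$, the number of agents needed is
$$\frac{n\log n}{2\pi}\int\frac{(\Delta f)_+}{f}+o(n\log n).$$
Moreover, any $o(n\log n)$ agents leave almost everybody with almost the same coefficient. An example shows that the restriction to existing links is required: with new links, $O(n)$ agents suffice.

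## 1 Introduction

### 1.1 Consensus

A finite population that repeatedly averages opinions is described by $x(t+1)=Px(t)$, with $P$ a stochastic matrix. If $P$ is irreducible and aperiodic, every opinion tends to $\sum_i\pi_ix_i(0)$, where $\pi$ is the invariant probability vector of $P$. The consensus weight $\pi_i$ measures the influence of agent $i$.

### 1.2 Democracy and equality

Building on Golub and Jackson [7], Fagnani and Delvenne [6] call a growing sequence of networks *democratic* if the largest weight tends to zero. They prove that democracy survives a change of a fixed finite set of rows. Their assumptions include reversibility of the original chains, bounded degrees, and irreducibility of the limit chains.

Democracy concerns only the largest weight. It does not prevent one half of a society from having twice the say of the other. Such an imbalance cannot be produced by hoarding weight in a few places. Weight has to be moved across the whole network, between agents who have changed nothing in their own behaviour.

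### 1.3 The price of a profile and main result

We therefore ask: *how many agents does it take to impose a prescribed distribution of influence on everybody else?*

On the torus of side $n$ in dimension three, a natural plan is to build a wall of about $n^2$ agents that pushes weight to one side. Theorem 3 shows that the true order is $n\log n$, and gives the leading constant for every smooth positive profile $f$. An optimal coalition is a system of thin wires, which collect weight where $\Delta f>0$ and deliver it where $\Delta f<0$. Theorem 2 is the corresponding robustness statement.

The lower bound is the main difficulty. A set of $n\log n$ sites can have capacity of order $n\log n$, while a nonconstant profile costs only energy of order $n$. Capacity alone therefore misses the logarithm. We show that, at most scales, only wire-like parts of the coalition transport anything. We then show that wires screen themselves from one scale to the next.

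### 1.4 Applications and context

The problem applies to opinion dynamics and to distributed averaging with faulty links, the settings of [1,4,6]. The closest earlier result is that of Como and Fagnani [4]. For a perturbation on a set $W$ of rows, they show that the total variation distance between the invariant vectors vanishes if $\tilde\pi(W)$ times the original mixing time does. On our torus, when the members have weights of the usual order $n^{-3}$, this covers $|W|=o(n)$. For reweightings of existing links, Theorem 2 reaches the optimal range $o(n\log n)$. Its statement about relative weights needs no assumption on $\tilde\pi(W)$ or on exit probabilities.

Walks perturbed on a fixed finite set are studied in [5,11]. In [2] a controller has a small influence at every vertex, whereas here it has complete control of few vertices.

Our construction borrows from homogenization the idea that thin obstacles of critical capacity act as an absorbing potential [3,10]. There the obstacles are given. Here we must exclude every other geometry and every rule of motion on it. Lemma 7 uses Frostman's classical energy method [9].

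### 1.5 Outline of the paper

Section 2 states the problem and the results. Section 3 constructs optimal coalitions. Section 4 reduces the lower bounds to one inequality and prepares the smoothing. Section 5 describes the geometry of transport, and Section 6 proves the inequality.

## 2 Assumptions, examples, and main results

### 2.1 Stochastic matrices on the torus

Let $V_n=(\mathbb Z/n\mathbb Z)^3$, with nearest neighbours written $x\sim x'$. Put
$$D_iu(x)=u(x+e_i)+u(x-e_i)-2u(x),\qquad \Delta_0=D_1+D_2+D_3 .$$
For a fixed self-confidence $\tau\in(0,1)$, the unperturbed matrix is $P=\mathrm{Id}+q\Delta_0$, where $q=(1-\tau)/6$. Its weight vector $\pi$ is uniform.

We write $\Delta$ for the continuum Laplacian, $\mathbb T^3=(\mathbb R/\mathbb Z)^3$, $\langle x\rangle=1+|x|$, and $u\lesssim v$ for $u\le Cv$. Distances are Euclidean distances on the torus.

Let $G_n$ be the mean-zero solution of $-\Delta_0G_n=\delta_0-n^{-3}$. We use the standard estimates
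$$G_n(x)=\frac1{4\pi\langle x\rangle}+O\big(\langle x\rangle^{-2}+n^{-1}\big),\qquad |G_n(x)-G_n(x')|\lesssim\langle x\rangle^{-2}\ \ (x\sim x'),\qquad \|D_iG_n\|_1\lesssim\log n.\tag{1}$$
They follow from the expansion $1/(4\pi|x|)+O(|x|^{-3})$ of the Green function of $\mathbb Z^3$ [8, Theorem 4.3.1]. Indeed, $G_n$ is a smooth cutoff of that function at scale $n$, plus a remainder whose Laplacian is $O(n^{-3})$. The remainder is $O(n^{-1})$ and its differences are $O(n^{-2})$. By Parseval's identity, its second differences have bounded $\ell^1$ norm.

### 2.2 Assumptions and formulation of the problem

A *reweighting* by a coalition $W\subset V_n$ is an irreducible stochastic matrix $\tilde P$ such that

- its rows outside $W$ are those of $P$;
- $\tilde P_{xx'}=0$ unless $x'=x$ or $x'\sim x$.

Links may be cut, and positive entries may be arbitrarily small. The invariant probability vector is denoted $\tilde\pi$. We consider sequences of reweightings by coalitions $W_n$, and usually omit the index $n$.

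**Definition 1.** Let $f:\mathbb T^3\to(0,\infty)$ be smooth. A sequence of reweightings *imposes* $f$ if there are $t_n>0$ such that, for every $\varepsilon>0$,
$$\#\{x:\ |t_n\tilde\pi_x-f(x/n)|>\varepsilon\}=o(n^3).$$
It is *egalitarian* if it imposes the constant $1$. The *price* of $f$ is
$$\mathcal P(f)=\frac1{2\pi}\int_{\mathbb T^3}\frac{(\Delta f)_+}{f}.$$

### 2.3 Examples

**Example 1.** Let one agent raise its self-confidence towards $1$, treating its neighbours equally. It can acquire almost all the weight, while the other weights remain equal to one another. The sequence is egalitarian but not democratic. This is why Definition 1 allows the factor $t_n$.

**Example 2.** For $f(z)=1+\epsilon\cos2\pi z_1$ with $0\le\epsilon<1$, direct integration gives
$$\mathcal P(f)=\frac{\pi+2\arcsin\epsilon}{\sqrt{1-\epsilon^2}}-\pi ,$$
which is about $2\epsilon$ for small $\epsilon$. In general $2\pi\mathcal P(f)\ge\int\Delta f/f=\int|\nabla\log f|^2$, so only constant profiles have price zero.

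### 2.4 Main results

**Theorem 2.** *Every sequence of reweightings with $|W_n|=o(n\log n)$ is egalitarian. If, in addition, $\tilde\pi(A_n)\to0$ whenever $|A_n|=o(n^3)$, then $\|\tilde\pi-\pi\|_1\to0$.*

**Theorem 3.** *Let $f:\mathbb T^3\to(0,\infty)$ be smooth.*

*(i) Every sequence of reweightings that imposes $f$ satisfies*
$$\liminf_{n\to\infty}\frac{|W_n|}{n\log n}\ge\mathcal P(f).$$

*(ii) Some sequence of reweightings imposes $f$ with $|W_n|/(n\log n)\to\mathcal P(f)$. It can be chosen democratic, and such that*
$$\sum_x\Big|\tilde\pi_x-\frac{f(x/n)}{n^3\int f}\Big|\to0 .$$

## 3 Imposing a profile with wires

**Proof of Theorem 3(ii), given (i).** Fix $\varepsilon\in(0,1/2]$. Put $f_n(x)=f(x/n)$ and $m=\lceil\log\log n\rceil$. Cut $V_n$ into $m^3$ boxes with sides $n/m+O(1)$. The numbers $\beta_Q=\sum_{x\in Q}\Delta_0f_n(x)$ are $O(n/m^3)$ and sum to zero.

Take a grid of vertical lattice lines whose spacing is comparable to $n/(K\sqrt{\log n})$, with $K$ a large constant depending on $f$. We define a charge $\mu$ with total $\beta_Q$ in each box $Q$.

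- If $\beta_Q\le0$, put it at a corner of $Q$.
- If $\beta_Q>0$, spread it uniformly over segments of grid lines crossing $Q$. Use the fewest segments for which each site carries at most $2\pi(1-\varepsilon)\min_Qf_n/\log n$.

A box needs $O(m^{-2}\log n)$ segments, which are available if $K$ is large.

Let $W$ consist of these segments, the edges of all boxes, and, in the bottom face of each box, the rows in direction $e_1$ through the grid lines. Then $W$ is connected and
$$|W|=\frac{\mathcal P(f)+o(1)}{1-\varepsilon}\,n\log n+O\big(mn\sqrt{\log n}+m^2n\big).$$

Set $h=f_n+G_n*(\Delta_0f_n-\mu)$, so that $\Delta_0h=\mu$. The charge $\Delta_0f_n-\mu$ has total zero in each box and $\ell^1$ norm $O(n)$. Hence (1) gives $\|h-f_n\|_1\lesssim n^3/m$ and $|h|\lesssim n$.

We check that $h(x)>0$. By (1) and neutrality, the boxes not touching the box of $x$ contribute $O(1/m)$ to $h(x)-f_n(x)$. In the remaining boxes:

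- the term $\Delta_0f_n$ contributes $O(m^{-2})$;
- the negative charges contribute at least $-Cm^{-3}$;
- the grid line nearest to $x$ subtracts at most $(1-\varepsilon)f_n(x)+o(1)$, because the sum of $|G_n|$ along a line is at most $(2\pi)^{-1}\log n+C$;
- each of the other $O(m^{-2}\log n)$ segments subtracts $O(\log\log n/\log n)$.

Thus $h\ge\varepsilon f_n-o(1)>0$.

On a spanning tree of $W$ choose a nonnegative flow $j(x,x')\le\|\mu\|_1$ with net outflow $\mu(x)$ at each $x$. The matrix $h_xP_{xx'}+qj(x,x')$ has net outflow $-q\Delta_0h+q\mu=0$ everywhere. Normalizing its rows gives a reweighting by $W$ with
$$\tilde\pi_x\ \propto\ h_x+q\sum_{x'}j(x,x').$$
The last term is $O(n)$ on $W$ and zero elsewhere, so its sum is $o(n^3)$. This proves the $\ell^1$ convergence and $\max\tilde\pi\lesssim n^{-2}$. Finally let $\varepsilon\to0$ slowly. ∎

**Example 3.** Suppose members may create links to arbitrary agents. Replace the segments by a grid of about $Kn$ points, and spread each positive $\beta_Q$ over the grid points of $Q$. Each carries $O(1/K)$. The nearest point subtracts $O(1/K)$ from $h(x)$, and the others in the touching boxes subtract $O(m^{-2})$. So $h>0$ for large $K$. The flow $j$ can now pass directly between charged sites. Hence $O(n)$ agents impose $f$, and Theorems 2 and 3(i) fail without the restriction to existing links.

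## 4 Weights, smoothing and conservation

Fix $\kappa>0$ and $a\in(0,1]$, and put
$$k=\kappa n\log n,\qquad b=2+1/a .$$
Constants may depend on $\kappa$ and $a$.

**Proposition 4.** *Suppose $|W_n|\le k$, and let $h$ be any positive multiple of $\tilde\pi$. The functions $z\mapsto(1+h_{\lfloor nz\rfloor})^{-a}$ are relatively compact in $L^2(\mathbb T^3)$. Every limit point $Y$ belongs to $H^1$ and satisfies*
$$b\int\theta|\nabla Y|^2-\frac12\int Y^2\Delta\theta\le\frac{2\pi\kappa}{b}\tag{2}$$
*for all smooth $\theta:\mathbb T^3\to[0,1]$. The same holds along any subsequence of $n$.*

**Proof of Theorems 2 and 3(i), given Proposition 4.** For Theorem 2, normalize $h$ to have median $1$. Taking $\theta=1$ and letting $\kappa\to0$ shows that every limit $Y$ is constant, hence equal to $2^{-a}$. This is the first assertion. The second follows by discarding the $o(n^3)$ exceptional agents.

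For Theorem 3(i), take any $\kappa>\liminf|W_n|/(n\log n)$ and pass to a subsequence. For each $t>0$, the choice $h=tt_n\tilde\pi$ gives $Y=(1+tf)^{-a}$. The left side of (2) is then
$$\int\theta\big((b-1)|\nabla Y|^2-Y\Delta Y\big)=a\int\theta\,Y^2\,\frac{t\Delta f}{1+tf}.$$
Divide by $a$ and let $a\to0$. Then let $t\to\infty$, and let $\theta$ approach the indicator of $\{\Delta f>0\}$. We obtain $\mathcal P(f)\le\kappa$. ∎

The rest of the paper proves Proposition 4. Put
$$D=\lceil(\log n)^{0.5}\rceil,\qquad T=\exp\big((\log n)^{0.6}\big),$$
and let $S$ be a power of two comparable to $\exp((\log n)^{0.7})$. Thus $6^{D}$ is smaller than every fixed positive power of $T$, and every fixed power of $T$ is $o(S)$. Define
$$g=1+\min(h,T)\mathbf 1_{V_n\setminus W},\qquad Z=W\cup\{h>T\}.$$
An edge is *free* if neither endpoint is in $W$.

**Lemma 5.**

*(a) On a free edge $h_{x'}\le6h_x$. Moreover, $\sum_{\text{free edges}}(\log h_x-\log h_{x'})^2\le6k$.*

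*(b) $\|\Delta_0g\|_1\le12kT$ and $\|\Delta_0(g^{-a})\|_1\le12k$.*

*(c) If $\varphi$ is constant on each connected component of $Z$, then*
$$\Big|\sum_x\varphi(x)\,\Delta_0g(x)\Big|\le12kT\max_{x\sim x'}|\varphi(x)-\varphi(x')| .$$

**Proof.** For $x\sim x'$ put $j(x,x')=h_x\tilde P_{xx'}/q$. By stationarity, inflow equals outflow at every site. Also $j(x,x')=h_x$ for $x\notin W$.

Hence $\sum_{x'\sim x,\,x'\notin W}h_{x'}/h_x\le6$ for $x\notin W$. Summing over these $x$ gives
$$\sum_{\text{free edges}}\Big(\frac{h_x}{h_{x'}}+\frac{h_{x'}}{h_x}-2\Big)\le6k .$$
This proves (a), since $\log^2t\le t+t^{-1}-2$.

The excess $\epsilon(x,x')=j(x,x')-(g(x)-1)$ is nonnegative and vanishes for $x\notin Z$. For $x'\notin Z$, stationarity reads $\sum_x\epsilon(x,x')=-\Delta_0g(x')$. On $Z\setminus W$ the function $g$ is maximal. So $\Delta_0g\le0$ off $W$, and by convexity $\Delta_0(g^{-a})\ge0$ there. On $W$ we have $\Delta_0g\le6T$ and $\Delta_0(g^{-a})\ge-6$. A Laplacian sums to zero, so (b) follows.

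Finally, $\sum j(x,x')(\varphi(x')-\varphi(x))=0$ gives
$$\sum_x\varphi\,\Delta_0g=-\sum_{x\sim x'}\epsilon(x,x')(\varphi(x')-\varphi(x)).$$
Only pairs with $x\in Z$ and $x'\notin Z$ contribute. Their total excess is at most $\|\Delta_0g\|_1$. ∎

We now work on $(\mathbb R/n\mathbb Z)^3$. For a lattice function $u$ let $\bar u(z)=\sum_xu(x)B(z-x)$, where $B$ is the tensor quadratic B-spline. Then $\bar u(z)$ is an average of nearby values of $u$. Also $\partial_i^2\bar u=\sum_xD_iu(x)B_i(\cdot-x)$, where $B_i$ is a compactly supported probability density.

Put $y=\overline{g^{-a}}$, so that $(1+T)^{-a}\le y\le1$. Summation by parts and Lemma 5(b) bound the Dirichlet energy of $g^{-a}$ by $12k$. With (1) we get
$$\|\nabla y\|_2^2\lesssim k,\qquad \|\Delta y\|_1\lesssim k\log n,\qquad \|D_ig\|_1\lesssim kT\log n.\tag{3}$$

Define $y_r=(1-r^2\Delta)^{-4}y=p_r*y$. The kernel $p_r$ is the convolution square of $e^{-|z|/r}/(8\pi r^3)$. Therefore $|\nabla p_r|\le p_r/r$ and $|\Delta p_r|\le p_r/r^2$, and
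$$|\nabla y_r|\le y_r/r,\qquad|\Delta y_r|\le y_r/r^2,\qquad\|y-y_r\|_1\le4r^2\|\Delta y\|_1\lesssim r^2k\log n.\tag{4}$$
We measure energy and absorption by
$$I(r)=\int|\nabla y_r|^2,\qquad M(r)=\int y_r(-\Delta y_r)_+ .$$
The function $I$ is nonincreasing, and $I(r)\le M(r)\lesssim k\log n$.

A *scale* is a power of two $R\in[S^4,n/S]$. Given $R$, write $y_-=y_{R/S^2}$ and $y_+=y_{RS}$, and put
$$e=e(R)=R^{-2}\|y-y_R\|_2^2,\qquad E=E(R)=\|\nabla(y_--y_+)\|_2^2 .$$
Comparing Fourier multipliers gives
$$R^2\|\Delta y_R\|_2^2\lesssim e,\qquad\|y_--y_R\|_2^2\le R^2e,\qquad\|\nabla(y_\pm-y_R)\|_2^2\le E.\tag{5}$$
Summing them over scales gives
$$\sum_{R\ge R_0}e(R)\lesssim I(R_0/S^3)+n,\qquad\sum_{R\ge R_0}E(R)\lesssim\big(I(R_0/S^3)+n\big)\log S.\tag{6}$$
To see (6), note that at frequency $\xi$ the two sums of multipliers are $O(|\xi|^2)$ and $O(|\xi|^2\log S)$. Both are $O(|\xi|^2S^{-6})$ when $|\xi|>S^3/R_0$, and these frequencies are handled by (3).

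Let $\hat Z$ be the union of the closed lattice edges with both endpoints in $Z$.

**Lemma 6.** *If $\varphi$ is Lipschitz and constant on each edge of $\hat Z$, then for $r\ge1$*
$$\Big|\int\nabla\varphi\cdot\nabla\big(y_r^{-1/a}\big)\Big|\lesssim\operatorname{Lip}(\varphi)\,r\,kT^C .$$

**Proof.** The formula for $\partial_i^2\bar g$, Lemma 5(c) and (3) give $|\int\varphi\Delta\bar g|\lesssim\operatorname{Lip}(\varphi)kT\log n$.

Put $\psi=\bar g-y_r^{-1/a}$. By Taylor's formula, $|\bar g-y^{-1/a}|$ is at most $CT^C$ times the local variance of $g^{-a}$. So (3) and (4) give $\|\psi\|_1\lesssim r^2kT^C$ and $\|\Delta\psi\|_1\lesssim kT^C$. The gradient of the kernel of $(1-r^2\Delta)^{-1}$ has $L^1$ norm $O(1/r)$. Hence $\|\nabla\psi\|_1\lesssim r^{-1}\|\psi\|_1+r\|\Delta\psi\|_1$, which finishes the proof. ∎

## 5 Transport and wires

Fix a power of two $L\ge2$ and an integer $N\ge1$. The *bands* of a scale $R$ are the numbers $r=R/L^j$ with $3\le j\le N+2$. From now on $C_N$ may depend on $L$ and $N$, while $\lesssim$ may depend on $L$ but not on $N$. The constant $C_0$ is absolute. All $o(\cdot)$ terms refer to $n\to\infty$ with these parameters fixed, and are uniform in $R$.

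Let $U=\{y_-<y_R/2\}$, an open set where the weight is much higher than its surroundings. Let $d(z,z')$ be the infimum, over paths from $z$ to $z'$, of the length travelled outside $\hat Z\cup U$. The *reach* of $z$ is
$$s(z)=\sup\{|z-z'|:\ d(z,z')<R/S\}.$$
We show that, outside an exceptional set, a long reach has to be paid for with one member of $W$ per unit length.

In local coordinates, a *slab* is a set $\{t\le\sigma\le t+1\}$, where $t\in\mathbb Z$ and $\sigma=z_1\pm z_2\pm z_3$. The sites and edges in a slab form a hexagonal lattice.

A site $x\in Z\setminus W$ is *loose* if some slab through $x$ contains at most one point of $W$ within distance $D$ of $x$. A path can bypass one deleted vertex of the hexagonal lattice in two extra steps. So a loose site is joined to at least $cD^2$ sites by free paths of length at most $D$. By Lemma 5(a), $h\ge T^{3/4}$ at all of them.

Put $\eta=L^{-N-5}$. Call a point $z$ *thick* if $y_R(z)\ge T^{-a/4}$ and, for some $\sigma$, at least $\eta R$ slabs contain a loose site or a point of $U$ inside $B(z,R)$.

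**Lemma 7.** *The $2R$-neighbourhood $\Omega'$ of the thick points satisfies*
$$R^{-2}\int_{\Omega'}y_R^2\le C_N\big(o(k)+E\log n+e\big).$$

**Proof.** Constants in this proof may depend on $N$. Put $\psi=y_R-y_-$. For a site $x$, let $F(x)$ be the sum of $|\log h_x-\log h_{x'}|$ over the free edges at $x$. Consider the measure
$$\lambda=\sum_x\Big(D^{-1/3}\mathbf 1_W(x)+\frac{\log n}{\log^2T}F(x)^2\Big)\delta_x+\Big(|\nabla\psi|^2\log n+\frac{\psi^2+(g(\lfloor z\rfloor)^{-a}-y_R)^2}{R^2}\Big)dz .$$
By Lemma 5(a), (3) and (5), its mass is $O(o(k)+E\log n+e)$.

Fix a thick point $z$, and put $\mathcal B=B(z,4R)$ and $t=y_R(z)$. By (4), $y_R$ is comparable to $t$ on $\mathcal B$. It suffices to prove
$$\lambda(\mathcal B)\gtrsim Rt^2 ,$$
and then to sum over a maximal $R$-separated set of thick points.

Taking every third slab, we find $m\asymp R$ points $x_i\in B(z,R)$ with $|x_i-x_j|\gtrsim|i-j|$, either all in $U$ or all loose. Given probability measures $\nu_i$ supported within distance $D$ of $x_i$, put $\mathcal K(w)=\sum_i\int\langle w-x\rangle^{-2}d\nu_i(x)$. Since $\langle\cdot\rangle^{-2}*\langle\cdot\rangle^{-2}\lesssim\langle\cdot\rangle^{-1}$,
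$$\|\mathcal K\|_2^2\lesssim m(D+\log n)\lesssim m\log n ,\tag{7}$$
both as an integral and as a lattice sum.

*Points of $U$.* Let $\nu_i$ be uniform on $B(x_i,1)$, where $\psi\gtrsim t$ by (4). Integration along segments gives
$$|\psi(x)|\lesssim\int_{\mathcal B}|\nabla\psi(w)|\,|w-x|^{-2}dw+R^{-3}\int_{\mathcal B}|\psi| .$$
Integrating against $\sum\nu_i$ and using (7),
$$mt\lesssim\sqrt{m\log n}\,\|\nabla\psi\|_{L^2(\mathcal B)}+mR^{-3/2}\|\psi\|_{L^2(\mathcal B)} .$$
This gives the claim.

*Loose sites.* Suppose first that at least half the sites of $B(z,R)$ lie outside $W$ and have $h>T^{1/2}$. There $g^{-a}\le T^{-a/2}=o(t)$, and the last term of $\lambda$ gives the claim.

Otherwise let $\nu_i$ be uniform on the $cD^2$ or more sites reached from $x_i$ as described above. From such a site $x$, follow a discretized straight segment to a uniformly random site of $B(z,R)$. The path visits a given site $w$ with probability $O(\langle w-x\rangle^{-2})$. With probability at least $1/2$, it either meets $W$ or lowers $\log h$ by at least $\frac14\log T$. Therefore
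$$m\lesssim\sum_{w\in\mathcal B}\mathcal K(w)\Big(\mathbf 1_W(w)+\frac{F(w)}{\log T}\Big).$$
The average of $\langle w-x\rangle^{-2}$ over any $cD^2$ sites $x$ is $O(D^{-4/3})$. Only $O(D)$ of the $x_i$ lie within $2D$ of $w$, and the others contribute $O(1/D)$ to $\mathcal K(w)$. Hence $\mathcal K\lesssim D^{-1/3}$. Together with (7), this yields $m\lesssim\lambda(\mathcal B)$, and $t\le1$ gives the claim. ∎

For a band $r$, let $X_r$ be the set of points $z$ that are not thick and satisfy $y_R(z)\ge T^{-a/4}$ and $s(z)\ge L^2r$.

**Lemma 8.** *For large $n$ there is a smooth $v_r$ with values in $[0,1]$, equal to $1$ on $X_r$, such that*
$$\int|\nabla v_r|^2\le\Big(1+\frac{C_0}{\log L}\Big)\frac{2\pi k}{\log L},\qquad \|\nabla v_r\|_\infty\le\frac{1}{r\log L},\qquad\|\nabla v_r\|_1\le\frac{C_0kLr}{\log L}.\tag{8}$$
*Moreover, $|\Delta v_r|\lesssim r^{-2}$ and $|\operatorname{supp}v_r|\lesssim kr^2$.*

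**Proof.** From each $z\in X_r$ choose a path $\gamma_z$ that travels less than $R/S$ outside $\hat Z\cup U$, stopped on reaching distance $L^2r/2$ from $z$. Put $\rho=r/L$. A *link* is a subarc of one of these paths, run in either direction, and stopped when it first reaches distance $\rho$ from its start.

*Each link is paid for.* For a suitable $\sigma$, a link crosses at least $\rho-2$ slabs. At most $\sqrt3R/S$ of them are crossed without meeting $\hat Z\cup U$ in their interior. Fewer than $\eta R$ contain a loose site or a point of $U$ inside $B(z,R)$.

Each remaining slab contains an edge of $\hat Z$ that meets the link and has no loose endpoint. Either both endpoints are in $W$, or one is a site of $Z\setminus W$ that is not loose. In both cases the slab contains two points of $W$ within $D+1$ of the link. A site lies in two slabs, and $\eta R\le\rho/(2L)$. So, for large $n$, at least $(1-1/L)\rho$ points of $W$ lie within $D+1$ of the link.

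*A short forest.* Put $D'=2D+3=o(\rho)$. We choose links successively, each at distance at least $D'$ from the union $\Sigma$ of those already chosen.

1. If there is such a link whose start is at distance exactly $D'$ from $\Sigma$, add it. Join its start by a segment to the start of an earlier link realizing this distance.
2. Otherwise, if some $\gamma_z$ stays at distance greater than $D'$ from $\Sigma$, take a link on it as the root of a new tree.

Stop when neither rule applies. Chosen links are paid for by disjoint sets, so there are at most $k/((1-1/L)\rho)$ of them. Each joining segment has length at most $\rho+D'$. The resulting forest thus has length at most $(1+C_0/L)k$.

When rule 1 does not apply, every excursion of a path from the closed $D'$-neighbourhood of $\Sigma$ stays within $\rho$ of the point where it leaves. This has two consequences.

First, the final forest comes within $3\rho$ of every point of $X_r$.

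Second, the path used for a root lies within $3\rho$ of the tree grown from that root. Indeed, this path avoids the neighbourhood of the older links, and rule 1 cannot become available again at an older link. Each tree therefore has at least $L^3/C_0$ vertices, and there are at most $C_0k/(L^2r)$ trees.

*The cutoff.* The $t$-neighbourhood of a tree of length $l$ has volume at most $\pi t^2l+\frac43\pi t^3$, as one sees by adding its segments one at a time. Hence the $t$-neighbourhood of $X_r$ has volume
$$\mathcal V(t)\le(1+C_0/L)\,\pi t^2k\qquad(r\le t\le3Lr).$$
As a function of $t=\operatorname{dist}(\cdot,X_r)$, take $\log(2Lr/t)/\log L$, truncated to $[0,1]$. Its energy is at most
$$\frac1{\log^2L}\Big(\frac{\mathcal V(2Lr)}{(2Lr)^2}+2\int_{2r}^{2Lr}\frac{\mathcal V(t)}{t^3}\,dt\Big).$$
Mollifying it at radius $r$ gives $v_r$, with all the stated bounds. ∎

## 6 Screening and the lower bound

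For a scale $R$ put
$$w=(b-1)|\nabla y_R|^2-y_R\Delta y,\qquad M^*(R)=M(R)+M(R/S^2),$$
$$\operatorname{Err}(R)=e+E+\sqrt{eI(R)}+\sqrt{e\,(o(k)+E\log n)}+o(n).$$
The next lemma says that the mass of $w$ is accounted for by the wires.

**Lemma 9.** *There are numbers $A_r\ge0$, indexed by the bands of $R$, with $\sum_rA_r\lesssim M^*(R)$ and the following property. If $0\le\theta\le1$, $|\nabla\theta|\le R^{-1}$ and $|\Delta\theta|\le R^{-2}$, then*
$$\int\theta w\le-\int\theta v_ry_R\Delta y+A_r+C_N\operatorname{Err}(R).\tag{9}$$
*Moreover, $|\int\theta v_ry_R\Delta y|\le C_N\sqrt{ek}$ and $\int_{\operatorname{supp}v_r}|\nabla y_R|^2\le2E+o(n)$.*

**Proof.** Take a cutoff $v'$, smooth at scale $R$, equal to $1$ on the thick points and supported in $\Omega'$. Let $\chi$ be a smooth function of $T^{a/4}y_R$, equal to $0$ below $1$ and to $1$ above $2$. Put
$$\zeta=\theta(1-v_r)(1-v')\chi,\qquad\varphi=\zeta y_R^{\,b}.$$
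By (4), $|\nabla\zeta|\lesssim1/r$ and $|\Delta\zeta|\lesssim1/r^2$. Also $\zeta=0$ wherever $s\ge L^2r$.

*Step 1: transport.* Put $g_R=y_R^{-1/a}$, $g_-=y_-^{-1/a}$ and $\hat g=\min(g_-,2^{1/a}g_R)$. Thus $\hat g=g_-$ off $U$. For a positive function $u$,
$$a\,u^b\,\Delta(u^{-1/a})=(b-1)|\nabla u|^2-u\Delta u .\tag{10}$$
The Laplacian of a minimum of two smooth functions is a measure bounded above by the Laplacian of the smaller one. Since $y_R\le2y_-$ off $U$, we get $y_R^b(\Delta\hat g)_+\lesssim\mathcal M$, where
$$\mathcal M=\sum_{u\in\{y_-,\,y_R\}}\big(|\nabla u|^2+u(-\Delta u)_+\big),\qquad\int\mathcal M\le2M^*(R).$$

Define
$$\varphi'(z)=\inf_{z'}\big(\varphi(z')+(S/R)\,d(z,z')\big).$$
This function is $S/R$-Lipschitz, constant on each edge of $\hat Z$, and locally constant on $U$. Lemma 6 therefore gives
$$\int\varphi'\Delta\hat g=-\int\nabla\varphi'\cdot\nabla g_-=O(kT^C/S)=o(n).$$
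Since $0\le\varphi\le1$, only points $z'$ within the reach of $z$ matter in the infimum. Hence
$$0\le\varphi-\varphi'\lesssim y_R^b\min(1,s/r)\mathbf 1_{\{s<L^2r\}} .$$
It follows that
$$a\int\varphi\,\Delta\hat g\le A_r+o(n),\qquad A_r=C\int_{\{s<L^2r\}}\min(1,s/r)\,\mathcal M .$$
For fixed $s$, the sum of $\min(1,s/r)\mathbf 1_{\{s<L^2r\}}$ over the bands is at most $4$. So $\sum_rA_r\lesssim M^*(R)$.

*Step 2: linearization.* With $\xi=(y_--y_R)/y_R>-1$, we have
$$\hat g=g_R\max(1+\xi,\tfrac12)^{-1/a}=g_R\big(1-\xi/a+O(\xi^2)\big).$$
By (4), $|\Delta\varphi|\lesssim y_R^b/r^2$ and
$$y_R^{1-b}\Delta\varphi=\Delta(\zeta y_R)+O\big(|\nabla y_R|/r+|\Delta y_R|\big).$$
Insert these expansions in $a\int\hat g\,\Delta\varphi$. By (10), (5) and Cauchy–Schwarz, the result differs from
$$\int\zeta\big((b-1)|\nabla y_R|^2-y_R\Delta y_R\big)-\int(y_--y_R)\Delta(\zeta y_R)$$
by at most $C_N(e+\sqrt{eI(R)})$. Replacing $y_-$ by $y$ costs $O(r^{-2}\|y-y_-\|_1)=o(n)$, and turns this expression into $\int\zeta w$. Thus
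$$\int\zeta w\le A_r+C_N\operatorname{Err}(R).$$

*Step 3: the cutoffs.* We have
$$\theta-\zeta=\theta v_r+\theta(1-v_r)v'+\theta(1-v_r)(1-v')(1-\chi).$$
The last term is supported where $y_R\le t:=2T^{-a/4}$. Since $\int_{\{y_R\le t\}}|\nabla y_R|^2=\int(t-y_R)_+\Delta y_R$, the integral of $|w|$ there is $O(t\|\Delta y\|_1)=o(n)$.

Let $\omega$ be either of the first two terms. Let $\Omega$ be $\operatorname{supp}v_r$ or $\Omega'$ respectively, and put $H=R^{-2}\int_\Omega y_R^2$. Split $y=y_R+(y-y_R)$ and move the Laplacian off the second part. By (4) and (5),
$$\Big|\int\omega y_R\Delta y\Big|\le C_N\sqrt{eH}.$$
Since $|\nabla y_+|\le1/(RS)$ and $|\Omega|\le R^2H(1+T)^{2a}$, we also have
$$\int_\Omega|\nabla y_R|^2\le2E+2H(1+T)^{2a}S^{-2}.$$
In the first case $H\lesssim k$, by Lemma 8. In the second, $H$ is bounded by Lemma 7, and in particular $H\le C_Nk\log n$. All the assertions follow. ∎

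We first use the lemma to improve the energy bound from $n\log n$ to $n$.

**Lemma 10.** *For every small $\delta>0$ and large $n$,*
$$\sum_{n^\delta\le R\le n^{1-\delta}}M(R)\le C_\delta k,\qquad I(n^\delta)\le C_\delta n,$$
*where the sum is over scales.*

**Proof.** Take $L=2$ and $\theta=p_R*\mathbf 1_{\{\Delta y_R<0\}}$. We claim that
$$\int\theta w\ge M(R)-C\big(e+\sqrt{eI(R)}\big).$$
It suffices to bound the $L^1$ norm of
$$p_R*(y_R\Delta y)-y_R\Delta y_R=\int p_R(\cdot-x)\big(y_R(x)-y_R(\cdot)\big)\Delta y(x)\,dx .$$
Split $y=y_R+(y-y_R)$ and integrate the second part by parts twice. Use the bounds on $p_R$, (5), and $\|y_R-y_R(\cdot+z)\|_2\le|z|\sqrt{I(R)}$. The first part is $O(\sqrt{eI(R)})$ and the second is $O(e+\sqrt{eI(R)})$, as claimed.

Now apply (9) to the band with the smallest $A_r$, so that $A_r\lesssim M^*(R)/N$. Fix $N$ large and use $I(R)\le M(R)$ to absorb terms. We obtain
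$$M(R)\le\tfrac14M(R/S^2)+C\big(\sqrt{ek}+e+E+\sqrt{eE\log n}+n\big).\tag{11}$$

Let $\Phi(J)$ be the sum of $M(R)$ over the scales in $[2^J,n^{1-\delta}]$. Let $l\ge(\log n)^{0.9}$ be an integer, and suppose $n^{\delta/2}\le2^{J-l}\le2^J\le2n^{\delta}$. By monotonicity of $I$,
$$I(2^J/S^3)\le2\Phi(J-l)/l .$$
Sum (11), using (6) and Cauchy–Schwarz. Since $\log S$ and $\sqrt{\log S\log n}$ are $o(l)$,
$$\begin{aligned}\Phi(J)&\le\big(\tfrac14+o(1)\big)\Phi(J-l)+C\sqrt{\frac{k\log n}{l}\,\Phi(J-l)}+Ck\\&\le\tfrac12\Phi(J-l)+\frac{Ck\log n}{l}.\end{aligned}$$

Start from $J=\lceil\delta\log_2n\rceil$ and iterate with $l_i=\lfloor\delta\log_2n/(4i^2)\rfloor$ for $1\le i\le\lceil2\log_2\log n\rceil$. At the last step use the crude bound $\Phi\lesssim k\log^2n$. The result is
$$\Phi(J)\le C_\delta k\Big(1+\sum_ii^22^{-i}\Big).$$
This is the first assertion. The second follows from the first, with $\delta/2$ in place of $\delta$, by monotonicity of $I$. ∎

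**Proof of Proposition 4.** By Lemma 10, the functions $y_r(n\,\cdot)$ are bounded in $H^1(\mathbb T^3)$ for $n^\delta\le r\le n^{1-\delta}$. By (3) and (4), they differ from $(1+h_{\lfloor n\cdot\rfloor})^{-a}$ by $o(1)$ in $L^2$, uniformly in $r$. This proves compactness and $Y\in H^1$. Pass to a subsequence converging to $Y$.

Denote the left side of (2) by $m$, and assume $m>0$. Fix $0<\delta<\min(m/4,1/4)$ and $L$. We write $\theta$ also for $\theta(\cdot/n)$.

*Most bands are good.* Consider the scales in $[n^{2\delta},n^{1-\delta}]$. By Lemma 10, among the geometric progressions of ratio $L^N$ into which they split, there is one on which $M^*(R)$ has average $O(n)$. The constant depends on $\delta$ but not on $N$. The bands of these scales form a single progression of ratio $L$, with
$$J=(1-3\delta+o(1))\frac{\log n}{\log L}$$
terms. Over these bands, $A_r$ has average $O(n/N)$. By (6), the averages of $e$ and $E$ are at most $C_Nn/\log n$ and $C_Nn\log S/\log n$. So $\operatorname{Err}(R)+\sqrt{nE}$ has average $o(n)$.

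For a band $r$ of the scale $R$, put
$$c_r=\int\theta y_R\nabla v_r\cdot\nabla y .$$
We rewrite both sides of (9), up to errors bounded by $C_N(\operatorname{Err}(R)+\sqrt{nE})$.

On the left, replace $\Delta y$ by $\Delta y_R$, integrate by parts, and replace $\nabla y_R$ by $\nabla y_-$. By (4) and (5), this gives
$$b\int\theta|\nabla y_-|^2-\tfrac12\int y_R^2\Delta\theta .$$
On the right, replace $y$ by $y_-$ and integrate by parts. Then $-\int\theta v_ry_R\Delta y$ becomes $c_r+\int v_r\nabla(\theta y_R)\cdot\nabla y_-$. The last integral is within the allowed error, by the final assertion of Lemma 9 and the bound $|\operatorname{supp}v_r|=o(n^3)$.

Fix $N$ large. By Markov's inequality, for large $n$ at least $(1-\delta)J$ bands are *good*, meaning that
$$c_r\ge b\int\theta|\nabla y_-|^2-\frac n2\int_{\mathbb T^3}Y^2\Delta\theta-\delta n .\tag{12}$$

*Larger bands supply energy.* By (8), for bands $r<t$,
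$$\int|\nabla v_r||\nabla v_t|\le\frac{C_0kL}{\log^2L}\cdot\frac rt .$$
Hence the Gram matrix of the fields $y_R\nabla v_r$ in $L^2(\theta\,dz)$ has absolute row sums, and therefore norm, at most
$$K=\Big(1+\frac{C_0'}{\log L}\Big)\frac{2\pi k}{\log L},$$
with $C_0'$ absolute.

Let $\Omega$ be the union of the supports of all the $v_r$. Its volume is $O(kn^{2-2\delta})=o(n^3)$. Fix a good band $r$, with its function $y_-$. For every band $t>r$, replacing $y$ by this $y_-$ changes $c_t$ by at most $C_Nk\log n/S^4$, by (4). Bessel's inequality gives
$$K^{-1}\sum_{t>r}c_t^2\le\int_\Omega\theta|\nabla y_-|^2+o(n)\le C_\delta n .\tag{13}$$

After rescaling, $\mathbf 1_{\Omega^c}\nabla y_-$ converges weakly to $\nabla Y$, whichever band is chosen for each $n$. By lower semicontinuity,
$$\int_{\Omega^c}\theta|\nabla y_-|^2\ge n\int_{\mathbb T^3}\theta|\nabla Y|^2-o(n).$$
Combining this with (12) and (13), every good band satisfies
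$$c_r\ge x_r:=(m-2\delta)n+\frac bK\sum_{t>r,\ t\text{ good}}c_t^2 .$$

*Conclusion.* List the good bands in decreasing order, and write $x_1,x_2,\dots$ for the corresponding numbers $x_r$. With $\alpha=b/K$,
$$x_1=(m-2\delta)n,\qquad x_{i+1}\ge x_i+\alpha x_i^2 .$$
By (13), $x_i=O(n)$, so $\alpha x_i=o(1)$. Thus
$$\frac1{x_i}-\frac1{x_{i+1}}\ge\frac{\alpha}{1+\alpha x_i}=(1-o(1))\alpha .$$
Summing over $i$ gives $(1-o(1))(1-\delta)J\alpha\le1/x_1$. In the limit,
$$m-2\delta\le\frac{1+C_0'/\log L}{(1-\delta)(1-3\delta)}\cdot\frac{2\pi\kappa}{b}.$$
Letting $L\to\infty$ and $\delta\to0$ proves (2). ∎

## 7 Conclusions and further problems

On the three-dimensional torus, a coalition that reweights existing links needs order $n\log n$ members to give the population a nonconstant smooth profile of influence, and $\mathcal P(f)$ is the exact leading constant. The following questions are not settled here.

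(a) In dimension $d\ge4$, the proof of Lemma 5(b) and the Poincaré inequality show that coalitions of size $o(n^{d-2})$ are egalitarian. Is the price of a profile a constant multiple of $n^{d-2}\int(\Delta f)_+/f$, and what is the constant?

(b) The wires of Section 3 use very unequal link weights. What is the price if each member's link weights must stay within a fixed ratio of one another, as in the homophily example of [6]?

(c) Must every asymptotically optimal coalition consist mostly of wires, distributed with density proportional to $(\Delta f)_+/f$?
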